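# A Short Proof of the Random Projections Guarantee for Separable Topic Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Ishwar and Saligrama showed that an algorithm based on random projections learns a separable topic model in polynomial time from polynomially many documents, under the weakest possible condition on the mixing weights. We give a short proof for the same algorithm under the same hypotheses. The main step is to shrink the set of directions that favor a topic toward one direction that favors it by a margin. The shrunken set keeps almost all of its volume, and sampling noise cannot change the winner inside it. The proof needs no union bound over the vocabulary, and it improves the dependence on the vocabulary size. It also repairs the explicit sample bounds of the original paper, which are false for very long documents.

## I. Introduction

A topic model explains a corpus of $M$ documents over a vocabulary of $W$ words by $K\ge2$ word distributions, called topics. These are the columns of a $W\times K$ matrix $\beta$. Document $m$ has a probability vector $\theta^m$ of mixing weights, and these vectors are iid from an arbitrary prior. Given the weights, all words are independent, and the $N$ words of document $m$ have distribution $A^m=\beta\theta^m$. The task is to recover $\beta$ up to the order of its columns.

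Ding, Ishwar and Saligrama [1] treat *separable* models, in which each topic has a *novel word* that no other topic uses. Their algorithm, RP, projects the rows of a word co-occurrence matrix onto random directions and lets each direction vote for the words that come out on top. It then regresses all words on the winners. Their main result is the following.

**Theorem 1.** *Let $\beta$ be separable and let the mixing weights satisfy the affine-independence condition. With a suitable tolerance and number of projections, RP runs in time polynomial in $M,W,N,K$, and it is consistent as $M\to\infty$ for every fixed $N\ge2$. With probability at least $1-\delta$, it recovers every entry of $\beta$ to within $\epsilon$ once*
$$M\ge \mathrm{Poly}\big(W,1/N,K,\log(1/\delta),1/\epsilon\big).$$
*If the condition fails and $W\ge K+2$, no estimator is consistent for all separable $\beta$.*

As in [1], the polynomial also involves condition numbers of the model. Theorems 3 and 4 make it explicit.

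The proof in [1] follows each word's estimated solid angle separately. It introduces an intermediate solid angle for the noisy matrix, bounds the angles between perturbed and unperturbed row differences, and sums error probabilities over pairs of words. With the entrywise concentration and regression estimates, this occupies Lemmas 5–8 and Propositions 3–10 of that paper.

Our proof estimates no solid angle. It shows that most directions rank all the novel words of one topic above every other word, so the remaining directions may vote arbitrarily. Three lemmas suffice:

1. One separating vector per topic supplies all the geometry (Lemma 2).
2. One algebraic identity gives a dimension-free bound on the sampling error (Lemma 3).
3. Shrinking toward the separating vector shows that most directions withstand this error (Lemma 4).

One correction is needed. The explicit sample bounds in [1] tend to zero as $N\to\infty$, and no algorithm can achieve that (Proposition 1). Our bounds keep the $1/N$ term and add a term independent of $N$. Theorem 1 is unaffected.

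Sec. II discusses earlier work. Sec. III gives the conditions and the ideal geometry, and Sec. IV treats finite samples. Sec. V states the algorithm and its guarantees. Proofs of the numbered results are in the appendix.

## II. Related Work

Arora, Ge and Moitra [5] gave the first polynomial guarantee for separable topic models, using linear programming. A faster method [6] assumes that the second moment of the weights has full rank. Later statistical work such as [7] obtains minimax rates for other estimators, treating the weights as fixed and of full rank. We also condition on the weights, to obtain the factor $1/N$.

The algorithm, the solid angles and the conditions used here are due to Ding and coauthors [1]–[4], with the simplicial condition going back to [5]. The note [2] announces, without proof, a detection bound for Gaussian directions with the same factor $W^2$ as ours, up to logarithms. Our necessity argument merges the two row-exchange constructions of [1], [2]. The bound on $D_{ij}$ in Lemma 2 also appears in [1]. We know of no later simplification of the proof of Theorem 1.

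Random linear functions have been studied as a way to find vertices in other settings. Damle and Sun [8] show that without noise the number of directions needed scales as the reciprocal of the smallest solid angle. We obtain this scaling with noise. Bhattacharyya, Kannan and Kumar [9] bound from below the probability that a random direction separates a point from a polytope with a margin, and apply this to a different algorithm. Friedlander et al. [10] use Gaussian measures of shifted normal cones to study perturbed linear programs.

Our two main tools are standard. Shrinking a convex set toward a good point and comparing volumes is familiar from, for example, Blum and Kalai's analysis of universal portfolios [11]. Applying McDiarmid's inequality to the Euclidean norm of an empirical moment follows Hsu, Kakade and Zhang [12]. Our contribution is to show that these tools replace the word-by-word analysis of RP.

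## III. Separability, Conditions on the Weights, and the Ideal Geometry

**Notation:** $B_i$ and $B^j$ denote a row and a column of a matrix $B$, and $e_i$ is a standard basis vector. The norm $\|\cdot\|$ is Euclidean, so it is the Frobenius norm for matrices. We often use the fact that two nonnegative vectors of norm at most $1$ are at distance at most $\sqrt2$.

### A. Topic Separability

**Definition 1 (Separability).** Let $\mathcal C_k$ be the set of words $i$ with $\beta_{ik}>0$ and $\beta_{il}=0$ for all $l\ne k$. Its members are the *novel words* of topic $k$. The matrix $\beta$ is *separable* if every $\mathcal C_k$ is nonempty.

Let $a=\mathbb E\theta^m$ and $p=\beta a$. As in [1], every topic and word occurs with positive probability, so $a_{\min}=\min_k a_k$ and $\eta=\min_i p_i$ are positive. Define
$$\bar R=\operatorname{diag}(a)^{-1}\,\mathbb E(\theta^m\theta^{m\top})\operatorname{diag}(a)^{-1},\qquad
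\bar\beta=\operatorname{diag}(p)^{-1}\beta\operatorname{diag}(a),\qquad
E=\bar\beta\bar R\bar\beta^\top .$$
The matrix $\bar R$ is positive semidefinite, and $\lambda_{\max}$ denotes its largest eigenvalue. The rows of $\bar\beta$ are probability vectors, with $\bar\beta_i=e_k^\top$ for $i\in\mathcal C_k$. Let $b<1$ be the largest entry of $\bar\beta$ in a non-novel row, with $b=0$ if there is no such row.

### B. Conditions on the Topic Mixing Weights

**Condition 1 (Simplicial).** Each row of $\bar R$ has distance at least $\gamma_s>0$ from the convex hull of the others.

**Condition 2 (Affine-Independence).** There is $\gamma_a>0$ such that $\|\lambda\bar R\|\ge\gamma_a\|\lambda\|$ for every row vector $\lambda$ with zero sum.

Condition 2 implies Condition 1 with $\gamma_s=\gamma_a$: take $\lambda$ with one entry equal to $1$ and the others nonpositive. Neither condition can be dropped.

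**Lemma 1 (Necessity).** *Let $W\ge K+2$. If Condition 2 fails, there are two separable topic matrices that give the corpus the same law and are not column permutations of each other. If Condition 1 fails, they can be chosen with different sets of novel words.*

For separable $\beta$, the parameters satisfy
$$\eta\le \frac1W,\qquad \eta\le a_{\min}\le\frac12,\qquad \gamma_s\le\frac{\sqrt2}{a_{\min}},\qquad \gamma_a\le\frac1{a_{\min}}. \tag{1}$$
Indeed, $p_i\le a_k$ for $i\in\mathcal C_k$. Also $\bar Ra=\mathbf 1$, so the nonnegative rows of $\bar R$ have norm at most $1/a_{\min}$ and mutual distance at most $\sqrt2/a_{\min}$.

### C. Geometric Implications

Put
$$\kappa=(1-b)\gamma_s,\qquad d=\kappa^2/\lambda_{\max},\qquad D_{ij}(E)=E_{ii}+E_{jj}-2E_{ij}.$$
The constant $\kappa$ is called $d_2$ in [1]. If $i,j\in\mathcal C_k$, then $E_i=E_j$ and $D_{ij}(E)=0$.

**Lemma 2 (One Direction with a Margin).** *Let $\beta$ be separable and let Condition 1 hold. For each $k$ there is a unit vector $u^k\in\mathbb R^W$ such that, for all $i\in\mathcal C_k$ and $j\notin\mathcal C_k$,*
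$$(E_i-E_j)u^k\ge\kappa\qquad\text{and}\qquad D_{ij}(E)=D_{ji}(E)\ge d .$$

**Solid Angles:** Let $\mathbb B$ be the unit ball of $\mathbb R^W$. For any $i\in\mathcal C_k$, set
$$S_k=\{z\in\mathbb B:\ E_iz\ge E_jz\text{ for all }j\},\qquad q_k=\frac{\operatorname{vol}S_k}{\operatorname{vol}\mathbb B}.$$
The $q_k$ are the normalized solid angles of [1]. Every row of $E$ is a convex combination of novel rows, so the sets $S_k$ cover $\mathbb B$. By Lemma 2, they overlap only within hyperplanes, and $u^k/2$ is interior to $S_k$. Hence
$$\sum_kq_k=1,\qquad 0<q_\wedge:=\min_kq_k\le\tfrac12 .$$

## IV. Topic Geometry with Finite Samples

### A. The Normalized Word Co-occurrence Matrix

We take $N$ even, discarding one word per document if necessary. Split each document into two halves, and let $X,X'$ be their $W\times M$ word-frequency matrices. With $\hat p=X\mathbf 1/M$ and $\hat p'=X'\mathbf 1/M$, the statistic used by RP is
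$$\widehat E_{ij}=\frac{(X'X^\top)_{ij}}{M\,\hat p'_i\,\hat p_j}.$$

Its error has two sources: the draw of the weights, and the draw of the words given the weights. To separate them, put $\tilde a=\frac1M\sum_m\theta^m$, $\tilde p=\beta\tilde a$, and
$$\widetilde E_{ij}=\frac{(AA^\top)_{ij}}{M\,\tilde p_i\,\tilde p_j},\qquad \tilde\beta_{wk}=\frac{\beta_{wk}\tilde a_k}{\tilde p_w}.$$
The rows of $\tilde\beta$ are probability vectors. For any choice of $i_k\in\mathcal C_k$ we have $A_w/\tilde p_w=\sum_k\tilde\beta_{wk}A_{i_k}/\tilde p_{i_k}$, and therefore
$$\widetilde E_w=\sum_k\tilde\beta_{wk}\widetilde E_{i_k}. \tag{2}$$

From now on, $0<\delta<1$ and $\Lambda=1+\sqrt{\log(4/\delta)}$.

**Lemma 3 (Concentration).** *Let $\beta$ be separable, let $0<r,r'\le1/(14a_{\min})$, and suppose that*
$$M\ge\max\left\{\frac{32\Lambda^2}{Nr^2\eta^4},\ \frac{12\Lambda^2}{r'^2a_{\min}^2\eta^2}\right\}.$$
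*With probability at least $1-\delta/2$, the matrices above are well defined and*
$$\|\widehat E-\widetilde E\|\le r,\qquad \|\widetilde E-E\|\le r',\qquad \|\hat p-\tilde p\|\le \tfrac12r\eta^2,\qquad \min_k\tilde a_k\ge\tfrac{27}{28}a_{\min}.$$

### B. Most Directions Are Decisive

Call a direction $z$ *decisive for topic $k$* if $\widehat E_iz>\widehat E_jz$ for all $i\in\mathcal C_k$ and $j\notin\mathcal C_k$. A direction is decisive for at most one topic. A random direction is *isotropic* if its law is rotation invariant and has no mass at $0$.

**Lemma 4 (Shrinking).** *Let $\beta$ be separable, let Condition 1 hold, and let $0<s\le1$. Fix a matrix $\widehat E$ with $\|\widehat E-E\|<s\kappa/(\sqrt2W)$. Then an isotropic direction is decisive for topic $k$ with probability at least $(1-s)q_k$. Hence it is decisive for no topic with probability at most $s$.*

## V. Algorithm and Analysis

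The following restates Algorithms 1–3 of [1]. Given a tolerance $\zeta>0$, say that $j$ is *far from* $i$ if $D_{ij}(\widehat E)\ge\zeta/2$, and *near* $i$ otherwise.

> **Algorithm RP.** Input: $X,X',K,P,\zeta$.
>
> 1. **Vote.** In each of $P$ rounds, draw a fresh isotropic direction $z$ and compute $v=\widehat Ez$. Give one vote to a maximizer $i^*$ of $v$. Then give one vote to each word $i$ near $i^*$ that has $v_i>v_j$ for all $j$ far from $i$.
> 2. **Select.** Scan the words in decreasing order of votes. Accept a word if all previously accepted words are far from it. Stop after accepting $K$ words $i_1,\dots,i_K$.
> 3. **Regress.** Let $x_w=(\widehat E_{wi_1},\dots,\widehat E_{wi_K})$, and let $Y$ have rows $x_{i_1},\dots,x_{i_K}$. For each word $w$, find a probability vector $\hat b_w$ minimizing $\|x_w-\hat b_wY\|$.
> 4. **Rescale.** Set $B_{wk}=\hat p_w\hat b_{wk}$. Output $\widehat\beta$, the matrix $B$ with its columns scaled to sum to one.

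A run in which some step is undefined counts as a failure.

**Decisive Rounds:** Assume the hypotheses of Lemma 2, and suppose that
$$0<\zeta\le d\qquad\text{and}\qquad\|\widehat E-E\|\le\zeta/5. \tag{3}$$
Then $|D_{ij}(\widehat E)-D_{ij}(E)|\le\sqrt6\,\zeta/5<\zeta/2$, which has two consequences.

- **(a)** If at least one of $i,j$ is novel, then $j$ is near $i$ exactly when both lie in the same $\mathcal C_k$.
- **(b)** In a round decisive for $k$, we have $i^*\in\mathcal C_k$. By (a), every word of $\mathcal C_k$ receives a vote and no other word does.

About the votes in other rounds, we use only that each word receives at most two.

**Computational Efficiency:** We count arithmetic operations, with $O(W)$ for drawing a direction.

**Theorem 2.** *Apart from its $W$ regressions, RP uses $O(PW(MN+W))$ operations. Suppose also that $\beta$ is separable with $O(1)$ novel words per topic, Condition 1 holds, $\zeta\in(0,d]$ is fixed, and $P\ge K$. Then the count is $O(MNP+WP)$ with probability tending to one as $M\to\infty$.*

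Each regression is a convex quadratic program with rational data, and such programs are solvable in polynomial time [14]. Charging $O(K^3)$ for each, as [1] does, gives its total $O(MNP+WP+WK^3)$. The argument for that total in [1] is likewise asymptotic.

**Consistency and Statistical Efficiency:** Detection needs only the simplicial condition.

**Theorem 3.** *Let $\beta$ be separable, let Condition 1 hold, and let $0<\zeta\le d$. Put $\rho_*=\min\{\zeta/5,\ \kappa q_\wedge/(9W)\}$, and suppose that*
$$M\ge\frac{40\Lambda^2}{\rho_*^2\eta^4}\max\left\{\frac1N,\ \frac{30\eta^2}{a_{\min}^2}\right\},\qquad P\ge\frac{11\log(2K/\delta)}{q_\wedge}. \tag{4}$$
*Then, with probability at least $1-\delta$, Step 2 accepts one novel word of each topic, and the words near an accepted word are exactly the novel words of its topic.*

**Theorem 4.** *Let $\beta$ be separable, let Condition 2 hold, and let $0<\epsilon\le1$. Suppose that*
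$$M\ge\frac{2400\Lambda^2}{\gamma_a^2a_{\min}^2\eta^4}\max\left\{\frac1{N\epsilon^2},\ \eta^2\right\}. \tag{5}$$
*Then, with probability at least $1-\delta$, for every choice of $i_1\in\mathcal C_1,\dots,i_K\in\mathcal C_K$, Steps 3 and 4 give*
$$\max_k\|\widehat\beta^k-\beta^k\|_1\le\epsilon .$$
*This remains true if each $\hat b_w$ is a probability vector within distance $\epsilon a_{\min}/14$ of the minimizer.*

To deduce Theorem 1, apply Theorems 3 and 4 with $\delta/2$ in place of $\delta$. This gives the sample bound, and consistency as $M,P\to\infty$. By (1), $\rho_*a_{\min}\le q_\wedge/W$, so the bound on $M$ in (4) is at least $1200\Lambda^2W^2/q_\wedge^2$. This exceeds the bound on $P$. Thus $P=M$ always suffices, and Theorem 2 gives a running time polynomial in $M,W,N,K$. Necessity is Lemma 1.

**Comparison with the Original Bounds:** Theorem 3 of [1], whose proof takes $\zeta=d$, assumes
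$$M\ge\frac{20\log(2W/\delta)}{N\rho^2\eta^4},\qquad P\ge\frac{8\log(2W/\delta)}{q_\wedge^2},\qquad \rho=\min\left\{\frac d8,\ \frac{\pi\kappa q_\wedge}{4W^{3/2}}\right\}. \tag{6}$$
Theorem 4 of [1] asserts entrywise error $\epsilon$ when
$$M\ge\frac{2560\,W^2K\log(W^4K/\delta)}{N\gamma_a^2a_{\min}^2\eta^4\epsilon^2}. \tag{7}$$
These statements cannot hold for all $N$.

**Proposition 1.** *There are three separable models with $W=3$, $K=2$ and $\bar R=2I$ such that, for all $M$ and $N$, every procedure for detecting novel words fails on one of them with probability at least $2^{-M-1}$. The same holds for estimating $\beta$ to entrywise error $1/10$, even when the novel words are given.*

For large $N$, both (6) and (7) would allow $M=3$ with $\delta=1/32$, contradicting the proposition. For moderate $N$, our theorems recover both statements.

- *Detection, for $N\le a_{\min}^2/(30\eta^2)$.* If $W\ge128$, then $\rho_*\ge\frac85\rho$ and $\Lambda^2\le5+\frac54\log(4/\delta)\le\frac54\log(2W/\delta)$. So (6) implies (4). For $W<128$, the implication holds with a larger absolute constant in place of $20$.
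- *Estimation, for $N\le W^4$.* The maximum in (5) is at most $W^2/(N\epsilon^2)$, and $\Lambda^2\le2\log(W^4K/\delta)$. So (7) implies (5).

The semi-synthetic experiments of [1] have $W\ge14{,}943$, $a_{\min}=1/100$ and $N=300$, which lies in both ranges.

## VI. Conclusion and Discussion

RP succeeds because each topic has more decisive rounds than the undecided rounds can offset. Arguing this directly shortens the proof and sharpens the bounds. The number of projections scales as $1/q_\wedge$ rather than $1/q_\wedge^2$. In the $1/N$ terms, the explicit factor $W^3$ for detection becomes $W^2$, and the factor $W^2K$ for estimation disappears, although the error is now measured in $\ell_1$.

Theorem 3 also shows that consistency does not require knowing $d$: any tolerance with $\zeta\to0$ and $\zeta\sqrt M\to\infty$ works. Like [1], we treat $q_\wedge$ and $\eta$ as parameters of the model. We do not claim that the dependence on them, or the size of the terms independent of $N$, is optimal.

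## Appendix

### A. Proof of Lemma 1

Choose a nonzero row vector $\lambda$ with zero sum and $\lambda\bar R=0$. If Condition 1 fails, choose it with exactly one positive entry. Put $f=\lambda\operatorname{diag}(a)^{-1}$. Then $\mathbb E(f\theta^m)^2=\lambda\bar R\lambda^\top=0$, so $f\theta^m=0$ almost surely.

Define, entrywise, $x=c\max(f,0)$ and $y=c|f|/2$, with $c>0$ so small that all entries of $x+y$ are below $1$. Take $x,y$ as the first two rows of $\beta$. Complete it to a column-stochastic matrix using $W-2$ novel words, at least one per topic.

Since $x-y=cf/2$, exchanging the first two rows leaves $\beta\theta^m$ unchanged almost surely, and so preserves the law of the corpus. The exchange is not a column permutation, because $x\ne y$ and only the identity permutation fixes the other rows. If Condition 1 fails, $x$ has one nonzero entry and $y$ has at least two, so the exchange changes the set of novel words. ∎

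### B. Proof of Lemma 2

Let $c\in\mathbb R^K$ be the unit vector pointing to $\bar R_k$ from the nearest point of the convex hull of the other rows. Then $(\bar R_k-\bar R_l)c\ge\gamma_s$ for $l\ne k$. Pick $i_l\in\mathcal C_l$ for each $l$, and set $u^k=\sum_lc_le_{i_l}$. This is a unit vector with $\bar\beta^\top u^k=c$.

Let $i\in\mathcal C_k$, $j\notin\mathcal C_k$ and $\lambda=\bar\beta_i-\bar\beta_j$. Then
$$(E_i-E_j)u^k=\lambda\bar Rc=\sum_{l\ne k}\bar\beta_{jl}(\bar R_k-\bar R_l)c\ge(1-\bar\beta_{jk})\gamma_s\ge\kappa .$$
The Cauchy–Schwarz inequality for the form $\bar R$ now gives
$$\kappa^2\le(\lambda\bar R\lambda^\top)(c^\top\bar Rc)\le D_{ij}(E)\,\lambda_{\max}.$$
Finally, $D_{ij}(E)=D_{ji}(E)$ because $E$ is symmetric. ∎

### C. Proof of Lemma 3

We use two textbook inequalities for a real function $\phi$ of independent variables [13, Theorems 3.1 and 6.2]:

- *Efron–Stein:* $\operatorname{Var}\phi\le\frac12\sum_n\mathbb E(\phi-\phi^{(n)})^2$, where $\phi^{(n)}$ has the $n$-th variable resampled.
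- *McDiarmid:* if changing the $n$-th variable moves $\phi$ by at most $c_n$, then $\Pr(\phi>\mathbb E\phi+t)\le e^{-t^2/\sigma^2}$ for $t>0$, where $\sigma^2=\frac12\sum_nc_n^2$.

Let $Z$ be a vector-valued function that moves by at most $c_n$ in norm when the $n$-th variable changes. Summing the first inequality over coordinates gives $\mathbb E\|Z-\mathbb EZ\|\le\sigma$. The second, applied to $\phi=\|Z-\mathbb EZ\|$, then gives
$$\Pr\big(\|Z-\mathbb EZ\|>\sigma\Lambda\big)\le\delta/4. \tag{8}$$

**Normalization.** Let $U,V$ be random nonnegative $W\times M$ matrices whose columns have norm at most $1$. Write
$$Z=(F,g,h)=\tfrac1M(UV^\top,\,U\mathbf 1,\,V\mathbf 1),\qquad \mathbb EZ=(F^\circ,g^\circ,h^\circ),\qquad \Phi(Z)_{ij}=\frac{F_{ij}}{g_ih_j}.$$
When the denominators are positive,
$$g_i^\circ h_j\big(\Phi(Z)-\Phi(\mathbb EZ)\big)_{ij}=\frac{F_{ij}}{g_i}(g_i^\circ-g_i)+(F_{ij}-F_{ij}^\circ)+\frac{F_{ij}^\circ}{h_j^\circ}(h_j^\circ-h_j).$$
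By the triangle inequality, row $i$ of $F$ has norm at most $g_i$, and column $j$ of $F^\circ$ has norm at most $h_j^\circ$. So the matrix on the right has norm at most
$$\|g-g^\circ\|+\|F-F^\circ\|+\|h-h^\circ\|\le\sqrt3\,\|Z-\mathbb EZ\|.$$

Now let $0<\mu\le a_{\min}$ and $0<x\le1/(14a_{\min})$, so that $x\mu^2/2\le\mu/28$. If all entries of $g^\circ,h^\circ$ are at least $\frac{27}{28}\mu$, then
$$\|Z-\mathbb EZ\|\le\tfrac12x\mu^2\quad\Longrightarrow\quad\|\Phi(Z)-\Phi(\mathbb EZ)\|\le x. \tag{9}$$
Indeed, the entries of $g,h$ are then at least $\frac{26}{28}\mu$, and $\frac{\sqrt3}2<\frac{27}{28}\cdot\frac{26}{28}$. We apply (8) and (9) twice.

**The weights.** Take $\mu=\sqrt{a_{\min}\eta}$ and $U=V=\mu\operatorname{diag}(p)^{-1}A$. Since $a_{\min}A_{im}\le p_i$ and $\eta\le p_i$, we have $\|U^m\|^2\le\sum_iA_{im}=1$. Here $\Phi(Z)=\widetilde E$, $\Phi(\mathbb EZ)=E$ and $g^\circ=h^\circ=\mu\mathbf 1$.

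Changing one $\theta^m$ moves each of $F,g,h$ by at most $\sqrt2/M$. Hence $\sigma^2=3/M$, and $\sigma\Lambda\le r'\mu^2/2$ by hypothesis. Except with probability $\delta/4$, we obtain $\|\widetilde E-E\|\le r'$ and $\tilde p_i/p_i=h_i/\mu\ge\frac{27}{28}$ for all $i$. For $i\in\mathcal C_k$, this ratio equals $\tilde a_k/a_k$.

**The words.** Condition on such weights, so that the $MN$ words are independent. Take $\mu=\eta$, $U=X'$ and $V=X$. Now $\Phi(Z)=\widehat E$ and $\mathbb EZ=(AA^\top/M,\tilde p,\tilde p)$, so $\Phi(\mathbb EZ)=\widetilde E$.

Changing one word moves $F$ and one of $g,h$, each by at most $2\sqrt2/(MN)$. Hence $\sigma^2=8/(MN)$, and $\sigma\Lambda\le r\eta^2/2$ by hypothesis. Except with probability $\delta/4$, we obtain $\|\hat p-\tilde p\|\le r\eta^2/2$ and $\|\widehat E-\widetilde E\|\le r$. ∎

### D. Proof of Lemma 4

Decisiveness depends only on $z/\|z\|$, so we may take $z$ uniform in $\mathbb B$. Put $t=s/W$ and consider
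$$(1-t)S_k+tu^k\subseteq\mathbb B .$$
For $z$ in this set, $i\in\mathcal C_k$ and $j\notin\mathcal C_k$, Lemma 2 gives $(E_i-E_j)z\ge t\kappa$. Therefore
$$(\widehat E_i-\widehat E_j)z\ge t\kappa-\sqrt2\,\|\widehat E-E\|>0 .$$
So every point of the set is decisive for $k$, and the set has probability $(1-t)^Wq_k\ge(1-s)q_k$. Summing over $k$ gives the last claim. ∎

### E. Proof of Theorem 2

Let $T=MN+W$. The matrices $X,X'$ have $O(MN)$ nonzero entries. So $O(T)$ operations suffice to compute $\widehat Ez$, the diagonal of $\widehat E$, or any one row or column of it. A round therefore costs $O(T)$ for each word near $i^*$, and $O(WT)$ at worst.

Selection needs a counting sort and one column of $\widehat E$ per accepted word. These columns are also the regression inputs. Including rescaling, this costs $O(KT+P)$, which proves the first bound.

For the second, Lemma 3 gives $\|\widehat E-E\|\to0$ in probability. So (3) holds with probability tending to one, and then each decisive round costs $O(T)$ by (a) and (b). By Lemma 4, the expected fraction of other rounds tends to zero. By Markov's inequality, with probability tending to one there are at most $P/W$ of them, and together they cost $O(PT)$. ∎

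### F. Proof of Theorem 3

By (1), $\rho_*\le\gamma_s/36\le1/(14a_{\min})$. Lemma 3 with $r=0.9\rho_*$ and $r'=0.1\rho_*$ gives $\|\widehat E-E\|\le\rho_*$, except with probability $\delta/2$. Fix such a corpus. Then (3) holds, and Lemma 4 applies with $s=q_\wedge/6\le1/12$, because $6\sqrt2<9$.

Fix a topic $k$. Give a round the score $\xi=1$ if it is decisive for $k$, the score $\xi=-2$ if it is decisive for no topic, and the score $\xi=0$ otherwise. By (b), if the total score is positive, then every word of $\mathcal C_k$ has more votes than every non-novel word. Lemma 4 gives
$$\mathbb E\left(\tfrac23\right)^{\xi}\le1-\tfrac13\cdot\tfrac{11}{12}q_\wedge+\tfrac54\cdot\tfrac16q_\wedge\le1-\tfrac1{11}q_\wedge .$$
The rounds are independent. By Markov's inequality, the total score is nonpositive with probability at most $e^{-Pq_\wedge/11}\le\delta/(2K)$.

Thus, except with further probability $\delta/2$, the scan meets all novel words before any other word. By (a), it accepts exactly the first word of each $\mathcal C_k$, and the words near that word form $\mathcal C_k$. ∎

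### G. Proof of Theorem 4

Put $r=\epsilon\gamma_aa_{\min}/7$ and $r'=\gamma_a/14$. By (1), $r\le r'\le1/(14a_{\min})$, and (5) allows us to apply Lemma 3. We work on its event, which does not depend on the choice of the $i_k$.

The submatrix of $E$ on $i_1,\dots,i_K$ is $\bar R$, so $\|Y-\bar R\|\le\gamma_a/7$. Hence $\|\lambda Y\|\ge\frac67\gamma_a\|\lambda\|$ whenever $\lambda$ has zero sum.

For an exact minimizer, $\hat b_wY$ is the projection of $x_w$ onto the convex hull of the rows of $Y$. That hull contains $\tilde\beta_wY$, and projection onto a convex set does not increase distances. So
$$\tfrac67\gamma_a\|\hat b_w-\tilde\beta_w\|\le\|\hat b_wY-\tilde\beta_wY\|\le\|x_w-\tilde\beta_wY\|\le\sqrt2\,r .$$
For the last step, put $y=e_w-\sum_k\tilde\beta_{wk}e_{i_k}$, which has norm at most $\sqrt2$. The vector $x_w-\tilde\beta_wY$ consists of $K$ entries of $y^\top\widehat E$, and $y^\top\widehat E=y^\top(\widehat E-\widetilde E)$ by (2).

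Allowing the solver error $\epsilon a_{\min}/14=r/(2\gamma_a)$, we get $\|\hat b_w-\tilde\beta_w\|\le5r/(2\gamma_a)$ for all $w$. Since $\tilde p_w\tilde\beta_{wk}=\tilde a_k\beta_{wk}$ and $\sum_w\hat p_w=1$,
$$\|B^k-\tilde a_k\beta^k\|_1\le\sum_w\hat p_w|\hat b_{wk}-\tilde\beta_{wk}|+\|\hat p-\tilde p\|_1\le\frac{5r}{2\gamma_a}+\frac{\sqrt W\eta^2r}2\le\frac{3r}{\gamma_a}.$$
Here we used $\sqrt W\eta^2\le\eta\le1/\gamma_a$, from (1). The right side equals $\frac37\epsilon a_{\min}<\tilde a_k$, so $B^k\ne0$. Finally,
$$\|\widehat\beta^k-\beta^k\|_1\le\frac{\big|\tilde a_k-\|B^k\|_1\big|+\|B^k-\tilde a_k\beta^k\|_1}{\tilde a_k}\le2\cdot\frac37\cdot\frac{28}{27}\,\epsilon<\epsilon .$$
∎

### H. Proof of Proposition 1

Let $\theta^m$ be uniform on $\{e_1,e_2\}$, so that $\bar R=2I$. Take $\beta^1=(\frac12,\frac12,0)^\top$, and let $\beta^2$ be one of
$$(0,\tfrac12,\tfrac12)^\top,\qquad(\tfrac12,0,\tfrac12)^\top,\qquad(0,\tfrac14,\tfrac34)^\top .$$
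With probability $2^{-M}$, every document uses only topic 1. Given this event, the corpus has the same law in all three models.

The first two models have novel words $\{1,3\}$ and $\{2,3\}$. They differ only by a relabeling of words, so they share all the constants used to tune RP. The first and third have the same novel words, but no matrix is entrywise within $1/10$ of both, even after permuting columns.

For each task, then, no output is correct for both models of the relevant pair. Given the event, any procedure fails on one of the two with probability at least $\frac12$. ∎
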